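\documentclass[11pt]{article}
\usepackage{mathpazo,amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[margin=0.95in]{geometry}
\setlist[enumerate]{nosep,label=\textup{(\roman*)}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{example}[theorem]{Example}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\scal}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\cran}{\overline{\operatorname{ran}}\,}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\gra}{gra}
\DeclareMathOperator{\intr}{int}
\DeclareMathOperator{\bdry}{bdry}
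\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\ball}{ball}

\title{\textsf{Generic convergence of the Douglas--Rachford algorithm\\
for possibly inconsistent monotone inclusions}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For an inconsistent problem, the range of the Douglas--Rachford displacement
operator determines the velocity of the iterates. We study what the algorithm
computes. Let $A$ and $B$ be arbitrary maximally monotone operators on a separable
Hilbert space, and apply the algorithm to $q\in Ax+B(x-p)$. We prove that, for
$(p,q)$ outside a meagre set, the shadow sequence converges weakly whenever the
problem obtained by closing the gap between the domains has an asymptotic solution.
No Lagrange multiplier is needed. The solvability hypothesis is automatic for
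variational inequalities with everywhere defined operators and two closed convex
constraint sets, the first of them bounded. In finite dimensions we also consider
the translates $T+w$ of the Douglas--Rachford operator whose minimal displacement
vector $v$ is attained. Their centered iterates $(T+w)^nx+nv$ converge for $w$
outside a meagre set, and for almost every such $w$ if the closed displacement range
is semialgebraic. For a suitable compact convex range in $\RR^3$, convergence fails
on a set of infinite measure.
\end{abstract}

{\small
\noindent\textbf{2020 Mathematics Subject Classification:}
Primary 47H05, 47H09, 90C25; Secondary 47H14, 49M27, 54E52.

\noindent\textbf{Keywords:}
Baire category, displacement map, Douglas--Rachford algorithm, inconsistent
problem, maximally monotone operator, shadow sequence, variational inequality.}

\section{Introduction}

Our standing assumptions are that
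\begin{equation}
\boxed{\text{$X$ is a separable real Hilbert space and
$A,B\colon X\rightrightarrows X$ are maximally monotone.}}
\end{equation}
Write $J_A=(\Id+A)^{-1}$ and $R_A=2J_A-\Id$. The Douglas--Rachford operator
\begin{equation}
\boxed{T=\Id-J_A+J_BR_A=\tfrac12(\Id+R_BR_A)}
\end{equation}
is firmly nonexpansive. It generates the \emph{governing sequence} $(T^nx)$ and the
\emph{shadow sequence} $(J_AT^nx)$. If $A+B$ has a zero, then the shadow sequence
converges weakly to one \cite{LM,Svaiter}. In general we have the following.

\begin{fact}[see \cite{BBR,BR,Pazy}]\label{f:pazy}
Let $S\colon X\to X$ be firmly nonexpansive. Then $\Id-S$ is firmly nonexpansive and
maximally monotone, and $\cran(\Id-S)$ is convex. Let $v$ be the element of least
norm of this set, called the \emph{minimal displacement vector}. Then
$S^nx/n\to-v$ and $S^nx-S^{n+1}x\to v$ for every $x\in X$.
\end{fact}

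The sets
\begin{equation}
D=\dom A-\dom B\quad\text{and}\quad R=\ran A+\ran B
\end{equation}
have convex closures. For $3^*$ monotone operators one has
$\cran(\Id-T)=\overline{D\cap R}$. This is due to Bauschke, Hare and Moursi
\cite{BHM16} in finite dimensions and to Moursi \cite{Moursi} in general; see also
\cite{Bui}. The formula identifies the velocity of the governing sequence. The
question behind it is whether the shadow sequence still converges to something
useful when $A+B$ has no zero.

The usual candidate for a limit is a solution of the \emph{normal problem}
$v\in Ax+B(x-v)$, which is solvable exactly when $v\in\ran(\Id-T)$ \cite{BHM14}.
Assuming solvability, shadow convergence has been proved for normal cone operators
\cite{BCL,BM17}, for subdifferential operators under a dual feasibility condition
\cite{BM21}, and under uniform monotonicity \cite{BCKMS}. Sufficient conditions for
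convergence of the \emph{centered iterates} $T^nx+nv$ appear in \cite{BDM}, and
function values in the absence of saddle points are studied in \cite{RLY}.

These shadow convergence theorems need special operators. They also need a normal
solution, that is, a Lagrange multiplier for two constraints that merely touch.
Even for two disjoint discs and a linear objective, such a multiplier almost never
exists (Example~\ref{ex:discs}).

We remove both requirements for generic data. For $(p,q)\in X\times X$, consider
\begin{equation}\label{e:P}
\text{find $x\in X$ such that}\quad q\in Ax+B(x-p).
\end{equation}
Put $\hat p=P_{\overline D}\,p$. Closing the gap between the two domains by the
shortest translation gives the \emph{repaired problem}
\begin{equation}\label{e:Prep}
\boxed{\text{find $x\in X$ such that}\quad q\in Ax+B(x-\hat p).}
\end{equation}
An \emph{asymptotic solution} is a point that solves \eqref{e:Prep} with $A$ and $B$
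replaced by their $\eps$-enlargements, for every $\eps>0$
(Definition~\ref{d:sol}). In convex optimization, every minimizer of a repaired
problem with no duality gap is an asymptotic solution.

\emph{Contribution.} We prove the following.
\begin{enumerate}
\item For $(p,q)$ outside a meagre set, if \eqref{e:Prep} has an asymptotic solution,
then every shadow sequence for \eqref{e:P} converges weakly to it. The convergence is
strong if this point solves \eqref{e:Prep} exactly (Theorem~\ref{t:main}). For exact
solutions and any fixed $p$, weak convergence fails only for $q$ in countably many
Lipschitz hypersurfaces (Theorem~\ref{t:hyper}).
\item For variational inequalities with everywhere defined operators and a bounded
first constraint set, generic weak convergence holds with no solvability hypothesis.
For compact semialgebraic constraints in finite dimensions, it also holds almost
everywhere (Theorem~\ref{t:vi}).
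\item In finite dimensions and for $w$ outside a meagre set, if the minimal
displacement vector of $T+w$ is attained, then its centered iterates converge. This
includes problems whose shadows are unbounded. The exceptional set is Lebesgue null
when $\cran(\Id-T)$ is semialgebraic, whatever the operators are
(Theorem~\ref{t:gov}). For other ranges it can have infinite measure
(Example~\ref{ex:wild}).
\end{enumerate}
The main idea behind (i) is that the $n$th iterate itself selects a translation
$p_n\to p$ for which the unbounded term in the monotonicity inequality has a
favourable sign. Genericity supplies approximate solutions close enough to these
translations. The exceptional sets in (i) can be nonempty (Remark~\ref{r:needed}), so
the results do not decide convergence for a prescribed instance.

\emph{Organization and notation.}
Section~\ref{s:shadow} treats the shadow sequence, Section~\ref{s:vi} the
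applications, and Section~\ref{s:gov} the governing sequence. A set is \emph{meagre}
if it is a countable union of nowhere dense sets, and \emph{residual} if its
complement is meagre. We write $P_C$, $N_C$ and $\sigma_C$ for the projector, normal
cone operator and support function of $C$, and $\ball(x;r)$ for a closed ball.
Standard facts of convex analysis and monotone operator theory can be found in
\cite{BC}.

\section{The shadow sequence}\label{s:shadow}

For $\eps\ge0$, the \emph{$\eps$-enlargement} of $A$ (see \cite{BIS}) is
\[
A^\eps y=\{y^*\in X\mid \scal{a-y}{a^*-y^*}\ge-\eps
\text{ for all }(a,a^*)\in\gra A\}.
\]
Thus $A^0=A$. If $y^*\in A^\eps y$ and $\lambda>0$, then testing with
$a=J_{\lambda A}(y+\lambda y^*)$ gives $\norm{a-y}^2\le\lambda\eps$. Hence
\begin{equation}\label{e:domenl}
\dom A^\eps\subseteq\overline{\dom A}.
\end{equation}
The next notion is a variant of the extended sum of Revalski and Th\'era \cite{RT}.

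\begin{definition}\label{d:sol}
We call $(y,k)$ an \emph{$\eps$-pair} for $(p,q)$ if
\[
q+k\in A^\eps y\quad\text{and}\quad -k\in B^\eps(y-\hat p).
\]
The point $y$ is an \emph{asymptotic solution} for $(p,q)$ if for every $\eps>0$
there is a $k$ such that $(y,k)$ is an $\eps$-pair. It is an \emph{exact solution} if
this holds with $\eps=0$, that is, if $y$ solves \eqref{e:Prep}.
\end{definition}

Given $(p,q)$, let $(x_n)$ be any governing sequence for the pair
$(A-q,B(\cdot-p))$, and set
\begin{equation}
a_n=J_{A-q}x_n,\qquad a_n^*=x_n-a_n,\qquad u_n=x_n-x_{n+1},\qquad d_n=p+u_n.
\end{equation}
We call $(a_n)$ a \emph{shadow sequence for $(p,q)$}. The definition of the iteration
gives
\begin{equation}\label{e:graphs}
a_n^*+q\in Aa_n,\qquad u_n-a_n^*\in B(a_n-d_n),\qquad d_n\in D.
\end{equation}
Our basic inequality is modelled on \cite[Lemma~2.1]{Moursi}. It compares an iterate
of one problem with an approximate solution of another.

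\begin{lemma}\label{l:key}
Let $(y,k)$ be an $\eps$-pair for $(p',q')$, and set $c'=P_{\overline D}\,p'$ and
$v'=c'-p'$. Then, for every $n$,
\begin{equation}\label{e:key}
\scal{a_n-y}{q'-q-(u_n-v')}\le
2\eps+\scal{d_n-c'}{a_n^*+nv'-k-(u_n-v')}.
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{e:graphs},
\begin{align}
\scal{a_n-y}{a_n^*+q-q'-k}&\ge-\eps,\label{e:monA}\\
\scal{(a_n-y)-(d_n-c')}{u_n-a_n^*+k}&\ge-\eps.\nonumber
\end{align}
The projection theorem gives $\scal{e-c'}{v'}\ge0$ for $e\in\overline D$. In view of
\eqref{e:domenl}, we may take $e=y-(a_n-d_n)$ and $e=d_n$. This yields
\[
\scal{(a_n-y)-(d_n-c')}{-v'}\ge0\quad\text{and}\quad\scal{d_n-c'}{nv'}\ge0.
\]
Add the four inequalities.
\end{proof}

\begin{proposition}\label{p:growth}
Let $(y,k)$ be an $\eps$-pair for $(p,q)$. Set $v=\hat p-p$ and $z_n=x_n+nv$. Then:
\begin{enumerate}
\item $\norm{z_n-y-k}^2\le\norm{x_0-y-k}^2+4n\eps$.
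\item $\norm{a_n-y}\le\norm{z_n-y-k}+\sqrt\eps$.
\item $v$ is the minimal displacement vector for $(A-q,B(\cdot-p))$, and
$u_n\to v$, $d_n\to\hat p$, $a_n^*/n\to-v$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i): Put $\delta_n=z_n-z_{n+1}=u_n-v=d_n-\hat p$. With $(p',q')=(p,q)$, inequality
\eqref{e:key} becomes $\norm{\delta_n}^2\le2\eps+\scal{\delta_n}{z_n-y-k}$. Hence
$\norm{z_{n+1}-y-k}^2\le\norm{z_n-y-k}^2+4\eps$.

(ii): Since $a_n-(y-\hat p)\in\overline D$, we have $\scal{a_n-y}{nv}\ge0$. Adding
\eqref{e:monA} with $q'=q$ gives
$\norm{a_n-y}^2\le\eps+\scal{a_n-y}{z_n-y-k}$, which implies (ii).

(iii): By (i) and (ii), $x_n/n\to-v$ and $a_n/n\to0$. Now apply Fact~\ref{f:pazy}.
\end{proof}

When $\eps>0$, the vector $a_n^*+nv$ may be unbounded, so $d_n\to\hat p$ does not
control the right side of \eqref{e:key}. We deal with this by letting $p'$ depend on
the iterate.

\begin{proposition}\label{p:moving}
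Suppose that $(p,q)$ has an $\eps$-pair for some $\eps\ge0$. Then
\begin{equation}\label{e:pn}
p_n:=d_n+\tfrac1n a_n^*\to p.
\end{equation}
Suppose further that, for all large $n$, $\norm{p_n'-p_n}\le1/n$ and $(y_n,k_n)$ is
an $\eps_n$-pair for $(p_n',q_n')$. If $(y_n)$ and $(k_n)$ are bounded, then
\begin{equation}\label{e:moving}
\scal{a_n-y_n}{q_n'-q}\le2\eps_n+o(1+\norm{a_n}).
\end{equation}
\end{proposition}

\begin{proof}
Proposition~\ref{p:growth}(iii) gives $p_n\to\hat p-v=p$. Set
$c_n'=P_{\overline D}\,p_n'$ and $v_n'=c_n'-p_n'$. Then $d_n-c_n'\to0$ and
$u_n-v_n'\to0$. By the definition of $p_n$,
\[
a_n^*+nv_n'=n(p_n-p_n')-n(d_n-c_n').
\]
Consequently,
\[
\scal{d_n-c_n'}{a_n^*+nv_n'}\le\norm{d_n-c_n'}-n\norm{d_n-c_n'}^2\le\frac1{4n}.
\]
Substituting in \eqref{e:key} proves \eqref{e:moving}.
\end{proof}

\begin{theorem}[generic convergence of the shadow sequence]\label{t:main}
There is a meagre set $\mathcal N\subseteq X\times X$ such that the following hold
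for every $(p,q)\notin\mathcal N$ and every shadow sequence $(a_n)$ for $(p,q)$:
\begin{enumerate}
\item If $\bar x$ is an asymptotic solution for $(p,q)$, then
$a_n\rightharpoonup\bar x$.
\item If $\bar x$ is an exact solution for $(p,q)$, then $a_n\to\bar x$.
\end{enumerate}
In particular, such a pair $(p,q)$ has at most one asymptotic solution.
\end{theorem}

\begin{proof}
\textsc{Step 1: The exceptional set.}
Let $\mathcal O$ be the family of open balls with rational radii and centers in a
countable dense subset of $X$. For $O\in\mathcal O$,
$\eps\in\{0,1,\frac12,\frac13,\dots\}$ and an integer $m\ge1$, let $Y(O,\eps,m)$ be
the set of all $(p,q)$ that have an $\eps$-pair $(y,k)$ with $y\in O$ and
$\norm k\le m$. Define
\[
G(O,\eps)=\bigcup_{m\ge1}\intr\overline{Y(O,\eps,m)},\qquad
H(O)=\bigcap_{j\ge1}\overline{G(O,1/j)}.
\]
The boundary of an open or closed set is nowhere dense. Hence, for
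$O,O'\in\mathcal O$ and $j\ge1$, the closed set
\[
\{p\in X\mid\{p\}\times O'\subseteq\bdry G(O,1/j)\}
\]
has empty interior. Let $\mathcal N_0$ be the union of these sets. Let $\mathcal N$
be the union of $\mathcal N_0\times X$ and the boundaries of all the closed sets
$\overline{Y(O,\eps,m)}$ and $H(O)$. Then $\mathcal N$ is meagre.

Fix $(p,q)\notin\mathcal N$ with an asymptotic solution $\bar x$. Let
$O\in\mathcal O$ contain $\bar x$, and denote its center by $\bar y$ and its radius
by $r$. Let $p_n$ be as in \eqref{e:pn}. Suppose that $(q_n)$ is bounded and that
$(p_n,q_n)\in\overline{Y(O,\eps,m)}$ for all large $n$. Choose
$(p_n',q_n')\in Y(O,\eps,m)$ within $1/n$ of $(p_n,q_n)$. Then \eqref{e:moving} gives
\begin{equation}\label{e:ball}
\scal{a_n-\bar y}{q_n-q}\le r\norm{q_n-q}+2\eps+o(1+\norm{a_n}).
\end{equation}

\textsc{Step 2: Boundedness and (ii).}
Take $\eps=0$ if $\bar x$ is exact, and $\eps=1$ otherwise. Then
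$(p,q)\in Y(O,\eps,m)$ for some $m$. Since $(p,q)\notin\mathcal N$, there is a
$\rho>0$ such that
\[
\ball(p;\rho)\times\ball(q;\rho)\subseteq\overline{Y(O,\eps,m)}.
\]
Choose $q_n\in\ball(q;\rho)$ with
$\scal{a_n-\bar y}{q_n-q}=\rho\norm{a_n-\bar y}$. By \eqref{e:ball}, the sequence
$(a_n)$ is bounded and
\[
\limsup_n\norm{a_n-\bar y}\le r+2\eps/\rho.
\]
If $\eps=0$, then $\limsup_n\norm{a_n-\bar x}\le2r$. As $r$ can be arbitrarily small,
(ii) follows.

\textsc{Step 3: Proof of (i).}
For each $j$, the pair $(p,q)$ lies in some $Y(O,1/j,m)$, and hence in $G(O,1/j)$.
So it lies in $H(O)$, and hence in $\intr H(O)$. Choose $\rho>0$ with
$\{p\}\times\ball(q;\rho)\subseteq H(O)$. This $\rho$ does not depend on $j$.

Fix $j$. We have $H(O)\subseteq G(O,1/j)\cup\bdry G(O,1/j)$ and
$p\notin\mathcal N_0$. Therefore the points $s\in\ball(q;\rho)$ with
$(p,s)\in G(O,1/j)$ are dense in that ball. For each such $s$ there is an $m$ with
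$(p_n,s)\in\overline{Y(O,1/j,m)}$ for all large $n$. Let $a$ be a weak cluster point
of $(a_n)$. Applying \eqref{e:ball} with $q_n=s$, we obtain
\[
\scal{a-\bar y}{s-q}\le r\rho+2/j.
\]
By density this holds for all $s\in\ball(q;\rho)$, so
$\norm{a-\bar y}\le r+2/(j\rho)$. Letting $j\to\infty$ gives
$\norm{a-\bar x}\le2r$. As $r$ can be arbitrarily small, $a=\bar x$.
\end{proof}

For exact solutions and weak convergence, it is enough to perturb $q$. A
\emph{Lipschitz hypersurface} is a set $\{\xi+\varphi(\xi)e\mid\xi\perp e\}$, where
$\norm e=1$ and $\varphi$ is real-valued and Lipschitz. It is nowhere dense, and it
is Lebesgue null in finite dimensions. The covering argument below follows
Zaj\'{\i}\v{c}ek \cite{Zajicek}.

\begin{theorem}[a fixed translation]\label{t:hyper}
Fix $p\in X$. There are countably many Lipschitz hypersurfaces such that, if $q$ lies
on none of them and $\bar x$ is an exact solution for $(p,q)$, then every shadow
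sequence for $(p,q)$ converges weakly to $\bar x$.
\end{theorem}

\begin{proof}
Suppose that $(p,q)$ has an exact solution. By Proposition~\ref{p:growth}, the
sequences $(a_n)$ and $(a_n^*+nv)$ are bounded. Let $a$ be a weak cluster point of
$(a_n)$, and let $\bar x'$ be an exact solution for some $(p,q')$. Passing to the
limit in \eqref{e:key} with $p'=p$ and $\eps=0$ gives
\begin{equation}\label{e:minty}
\scal{a-\bar x'}{q'-q}\le0.
\end{equation}
Take distinct $y_1,y_2$ in a countable dense set, and put
$\eta=\norm{y_2-y_1}/4$. Let $Q(y_1,y_2)$ consist of those $q$ for which some exact
solution lies in $\ball(y_1;\eta)$ and some shadow sequence has a weak cluster point
in $\ball(y_2;\eta)$. These countably many sets cover every $q$ for which the
conclusion fails.

Put $e=(y_2-y_1)/(4\eta)$. For $q,q'\in Q(y_1,y_2)$, applying \eqref{e:minty} in both
orders gives $|\scal{e}{q-q'}|\le\frac12\norm{q-q'}$. Thus $Q(y_1,y_2)$ is the graph
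of a Lipschitz function on a subset of $\{e\}^\perp$. That function has a Lipschitz
extension to $\{e\}^\perp$.
\end{proof}

\begin{remark}[exact and normal solutions]\label{r:normal}
An exact solution for $(p,q)$ exists if and only if the normal problem of
\eqref{e:P} is solvable and the shadow sequences are bounded. In that case, exact and
normal solutions coincide.

Indeed, suppose that an exact solution exists. By Proposition~\ref{p:growth}, the
shadows are bounded and $v=\hat p-p$. For $y\in\dom A\cap(\hat p+\dom B)$, the
projection theorem and maximality give $Ay-v\subseteq Ay$ and
$B(y-\hat p)+v\subseteq B(y-\hat p)$. So the two problems have the same solutions.

Conversely, suppose that the minimal displacement vector $v$ is attained at $x$. By
maximality it is attained on the whole ray $x-\RR_+v$. On this ray the composition of
the two reflected resolvents is a translation. Hence $R_{A-q}$ is isometric there,
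and therefore affine. If the shadows are bounded, then $J_{A-q}$ has a constant value
$y$ on the ray. For all $t\ge0$ we then have
\[
x-y+q-tv\in Ay\quad\text{and}\quad y-x+(1+t)v\in B(y-p-v).
\]
Using monotonicity and letting $t\to\infty$, we get $\scal{v}{e-p-v}\ge0$ for all
$e\in D$. Thus $\hat p=p+v$. Adding the first inclusion with $t=1$ to the second with
$t=0$ shows that $y$ is an exact solution.
\end{remark}

\section{Variational inequalities and convex minimization}\label{s:vi}

We use the following properties of semialgebraic sets \cite{BCR}. They are stable
under first-order definitions. A meagre semialgebraic set is null. A semialgebraic
map on a Euclidean space is $C^1$, with locally constant rank, on an open set whose
complement is null.

\begin{theorem}[variational inequalities]\label{t:vi}
Let $A_0$ and $B_0$ be maximally monotone with domain $X$. Let $U$ and $V$ be
nonempty closed convex sets with $U$ bounded, and set $(A,B)=(A_0+N_U,B_0+N_V)$. Let
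$K_p=U\cap(\hat p+V)$, the set of points of $U$ nearest to $p+V$. Consider
\begin{equation}\label{e:vi}
q\in A_0x+B_0(x-\hat p)+N_{K_p}x.
\end{equation}
\begin{enumerate}
\item For $(p,q)$ outside a meagre set, \eqref{e:vi} has a unique solution, and every
shadow sequence for $(p,q)$ converges weakly to it.
\item If $X$ is finite-dimensional and $U,V$ are compact and semialgebraic, then for
almost every $p$ the same conclusion holds for almost every $q$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i): The set $D=U-V$ is closed, so $K_p\ne\varnothing$. By Rockafellar's sum theorem,
$A$, $B$ and $S=A_0+B_0(\cdot-\hat p)+N_{K_p}$ are maximally monotone. Since $\dom S$
is bounded, $S$ is surjective. By Theorem~\ref{t:main}, it suffices to show that
every $\bar x\in S^{-1}q$ is an asymptotic solution.

Write $q=s_1+s_2+s_3$ with $s_1\in A_0\bar x$, $s_2\in B_0(\bar x-\hat p)$ and
$s_3\in N_{K_p}\bar x$. The infimal convolution of $\sigma_U$ and
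$\sigma_{\hat p+V}$ is convex and lies between $\sigma_{K_p}$ and $\sigma_U$. It is
therefore continuous, and so it equals its biconjugate $\sigma_{K_p}$. Hence, for
each $\eps>0$, some $k$ satisfies
\[
\bigl(\sigma_U(s_3+k)-\scal{\bar x}{s_3+k}\bigr)
+\bigl(\sigma_{\hat p+V}(-k)-\scal{\bar x}{-k}\bigr)\le\eps.
\]
Both terms are nonnegative. It follows that $s_1+s_3+k\in A^\eps\bar x$ and
$s_2-k\in B^\eps(\bar x-\hat p)$. Thus $(\bar x,k-s_2)$ is an $\eps$-pair.

(ii): The map $p\mapsto K_p$ has closed graph and takes its values in the compact set
$U$. By Fort's theorem \cite{Fort}, it is lower semicontinuous outside a meagre set.
The set where lower semicontinuity fails is semialgebraic, and hence null. Fix $p$
outside it, and fix $q$ and a shadow sequence $(a_n)$.

Let $y\in K_p$, $s_1\in A_0y$ and $s_2\in B_0(y-\hat p)$. With $p_n$ as in
\eqref{e:pn}, choose $y_n\in K_{p_n}$ such that $y_n\to y$. For $a\in U$,
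$s\in A_0a$ and $s'\in N_Ua$, we have
\[
\scal{a-y_n}{s+s'-s_1}\ge\scal{y-y_n}{s-s_1}.
\]
A similar estimate holds for $B$ at $y_n-P_{\overline D}\,p_n$. Since $A_0(U)$ and
$B_0(V)$ are bounded, $(y_n,-s_2)$ is an $\eps_n$-pair for $(p_n,s_1+s_2)$ with
$\eps_n\to0$. By \eqref{e:moving}, each cluster point $\bar a$ of $(a_n)$ satisfies
$\scal{\bar a-y}{q-s_1-s_2}\ge0$. Also $\bar a\in K_p$, because $a_n\in U$,
$a_n-d_n\in V$ and $d_n\to\hat p$. So $(\bar a,q)$ is monotonically related to
$\gra S$, and $q\in S\bar a$. Finally, the monotone operator $S^{-1}$ is
single-valued almost everywhere \cite{Zajicek}.
\end{proof}

Theorem~\ref{t:vi} applies to problems that have no normal solution.

\begin{example}\label{ex:discs}
Let $U=V$ be the unit disc in $\RR^2$, let $A_0=B_0=0$, and let $\norm p>2$. Then
\eqref{e:vi} has the solution $p/\norm p$ for every $q$. The normal problem is
solvable only if $q\in\RR p$.
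\end{example}

\begin{proof}
Put $e=p/\norm p$. Then $\hat p=2e$, $K_p=\{e\}$ and $N_U(e)+N_V(-e)=\RR p$. The
shadows lie in $U$, so Remark~\ref{r:normal} applies.
\end{proof}

\begin{corollary}[convex minimization]\label{c:fg}
Let $f$ and $g$ be proper, lower semicontinuous and convex, and set
$(A,B)=(\partial f,\partial g)$. For $(p,q)$ outside a meagre set, the following
holds. If $\hat p\in\dom f-\dom g$ and $q\in\intr(\dom f^*+\dom g^*)$, then
$f+g(\cdot-\hat p)-\scal{\cdot}{q}$ has a unique minimizer, and every shadow sequence
for $(p,q)$ converges weakly to it.
\end{corollary}

\begin{proof}
Put $h=g(\cdot-\hat p)$. The functions $k\mapsto f^*(q+k)$ and $k\mapsto h^*(-k)$
satisfy the interiority condition of Fenchel's duality theorem
\cite[Chapter~15]{BC}. Thus
\[
\inf_k\bigl(f^*(q+k)+h^*(-k)\bigr)=-\min_x\bigl(f(x)+h(x)-\scal xq\bigr).
\]
The value is finite, since both problems are feasible. Let $\bar x$ be a minimizer,
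and let $k$ attain the infimum up to $\eps$. The Fenchel--Young gaps of $f$ at
$(\bar x,q+k)$ and of $h$ at $(\bar x,-k)$ have sum at most $\eps$. Every
$\eps$-subgradient belongs to the $\eps$-enlargement of the subdifferential, so
$(\bar x,k)$ is an $\eps$-pair. Now apply Theorem~\ref{t:main}.
\end{proof}

\section{The governing sequence and the displacement range}\label{s:gov}

From now on,
\begin{equation}
\boxed{d=\dim X<\infty,\qquad M=\Id-T,\qquad C=\cran M.}
\end{equation}
For $w\in X$, put
\[
T_w=T+w,\qquad v(w)=P_Cw-w,\qquad F(w)=M^{-1}(P_Cw),\qquad
E=\{w\mid F(w)\ne\varnothing\}.
\]
After the change of variable $x\mapsto x+w$, the Douglas--Rachford iteration for
\eqref{e:P} with $p=q=w$ becomes $x_{n+1}=T_wx_n$, with shadow $J_Ax_n$. Its minimal
displacement vector is $v(w)$, and its set of normal solutions is $J_A(F(w))$; see
\cite{BHM14}. Thus $E$ is the set of translations for which the normal problem is
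solvable. The map $F$ has closed graph and convex values.

We call $w\in E$ \emph{settled} if, for every starting point, the centered iterates
$z_n=x_n+nv(w)$ converge to a point $z$ with $z-nv(w)\in F(w)$ for all large $n$. We
abbreviate $v=v(w)$ when $w$ is fixed. The Fej\'er property in the next lemma is
well known; see \cite{BDM,BM21}.

\begin{lemma}\label{l:fejer}
Let $w\in E$ and $y\in F(w)$.
\begin{enumerate}
\item $y+N_C(P_Cw)\subseteq F(w)$. In particular, $T_w^ny=y-nv$.
\item $(\norm{z_n-y})$ is nonincreasing, and $z_{n+1}-z_n\to0$.
\item There are numbers $\eta_n\to0$ such that
$\norm{z_{k+s}-z_{i+s}}^2\le\norm{z_k-z_i}^2+\eta_n$ whenever $i,k\ge n$,
$|i-k|\le n$ and $s\ge0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i): For $\nu\in N_C(P_Cw)$, the pair $(y+\nu,P_Cw)$ is monotonically related to
$\gra M$. Moreover, $-v\in N_C(P_Cw)$.

(ii): Put $\delta_n=z_n-z_{n+1}=Mx_n-My$ and $h_n=\scal v{\delta_n}\ge0$. Firm
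nonexpansiveness of $M$ gives $\scal{z_n-y}{\delta_n}\ge\norm{\delta_n}^2+nh_n$.
Hence
\[
\norm{z_{n+1}-y}^2\le\norm{z_n-y}^2-\norm{\delta_n}^2-2nh_n.
\]
This proves (ii), and shows that $\sum_n nh_n<\infty$.

(iii): For $i\le k$,
\[
\norm{x_k-x_i}^2=\norm{z_k-z_i}^2+2(k-i)\sum_{l=i}^{k-1}h_l+(k-i)^2\norm v^2.
\]
The left side does not increase when both indices are increased by $s$. So we may
take $\eta_n=2\sum_{l\ge n}lh_l$.
\end{proof}

The following Tauberian lemma reduces the problem to Ces\`aro means. Its first step
uses the rigidity behind Kirszbraun's theorem: points on a sphere cannot have moved
closer together if their final positions surround the center.

\begin{lemma}\label{l:tauber}
Let $w\in E$ and $z\in X$. Suppose that $\frac1n\sum_{k=1}^nz_k\to z$ and that
$(\norm{z_n-z})$ converges. Then $z_n\to z$.
\end{lemma}

\begin{proof}
Suppose not. Let $\zeta_n$ be $z_n-z$ divided by $\sup_k\norm{z_k-z}$. Then
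$\norm{\zeta_n}\le1$ and $\norm{\zeta_n}\to r>0$. By Lemma~\ref{l:fejer}(iii), there
are nonnegative $\eps_n\to0$ such that
\begin{equation}\label{e:an}
\scal{\zeta_{i+s}}{\zeta_{k+s}}\ge\scal{\zeta_i}{\zeta_k}-\eps_n
\qquad(i,k\ge n,\ |i-k|\le n,\ s\ge0).
\end{equation}
Set $\gamma_m(j)=\scal{\zeta_m}{\zeta_{m+j}}$ and
$\mu(m,\ell)=\frac1\ell\sum_{i=0}^{\ell-1}\zeta_{m+i}$. The hypothesis on the means
implies that
\begin{equation}\label{e:windows}
\mu(m,\ell)\to0\quad\text{when $\ell\to\infty$ and $m/\ell$ stays bounded.}
\end{equation}

\textsc{Step 1.} We claim that there are $\theta_\ell\to0$ such that
\begin{equation}\label{e:rigid}
|\gamma_m(j)-\gamma_n(j)|\le2(d+1)\norm{\mu(m,\ell)}+\theta_\ell
\qquad(0\le j\le\ell,\ 3\ell\le n\le m).
\end{equation}
By Carath\'eodory's theorem, $\mu(m,\ell)$ is a convex combination
$\sum_{i=0}^d\lambda_i\zeta_{m+t_i}$ with $0\le t_i<\ell$ and
$\lambda_0\ge1/(d+1)$. For $k\in\{n,m\}$, put
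$b_k=\sum_i\lambda_i\zeta_{k+t_i-t_0}$. From \eqref{e:an} we get
$\norm{b_k}^2\le\norm{\mu(m,\ell)}^2+\eps_{2\ell}$ and
\[
\lambda_0\bigl(\gamma_m(j)-\gamma_n(j)\bigr)-\eps_{2\ell}
\le\scal{b_m}{\zeta_{m+j}}-\scal{b_n}{\zeta_{n+j}}\le\norm{b_m}+\norm{b_n}.
\]
Also $\gamma_m(j)-\gamma_n(j)\ge-\eps_{2\ell}$. This proves \eqref{e:rigid}.

Apply \eqref{e:rigid} with $\ell=\lfloor m/3\rfloor$ to the indices $m$ and
$m+\min\{i,k\}$. By \eqref{e:windows}, as $m\to\infty$,
\begin{equation}\label{e:stat}
\scal{\zeta_{m+i}}{\zeta_{m+k}}=\gamma_m(|i-k|)+o(1)
\quad\text{uniformly for }0\le i,k\le m/3.
\end{equation}

\textsc{Step 2.} Put $r_0=r/2$ and $r_{s+1}=r_s^2/(4(d+1))$. Let
$\ell_s=\ell_s(m)$ be the least $\ell$ with $\norm{\mu(m,\ell)}\le r_s$. Fix $s$ and
let $m\to\infty$. By \eqref{e:windows}, $\ell_s$ exists for large $m$ and
$\ell_s/m\to0$. For fixed $\ell$ we have $\norm{\mu(m,\ell)}\to r$, by
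Lemma~\ref{l:fejer}(ii). Hence $\ell_s\to\infty$. Since
$\norm{\mu(m,\ell)-\mu(m,\ell-1)}\le2/\ell$, it follows that
$\norm{\mu(m,\ell_s)}\to r_s$.

Clearly $\ell_s\le\ell_{s+1}$. Using \eqref{e:stat}, and then \eqref{e:rigid} with
$\ell=\ell_{s+1}$ and $n=3\ell_{s+1}+\min\{i,k\}$, we obtain
\[
r_s^2+o(1)=\frac1{\ell_s^2}\sum_{0\le i,k<\ell_s}\gamma_m(|i-k|)
\le\norm{\mu(3\ell_{s+1},\ell_s)}^2+\tfrac12r_s^2+o(1).
\]
In view of \eqref{e:windows}, this forces $\ell_{s+1}/\ell_s\to\infty$.

\textsc{Step 3.} For $s<t$, Step~2 and \eqref{e:stat} give
\[
\scal{\mu(m,\ell_s)}{\mu(m,\ell_t)}
=\frac1{\ell_t}\sum_{k=0}^{\ell_t-1}\gamma_m(k)+o(1).
\]
The sum on the right does not depend on $s$. Pass to a subsequence along which
$\mu(m,\ell_s)\to\mu_s$ for $0\le s\le2d+1$. Then $\norm{\mu_s}=r_s$, and
$\mu_s-\mu_{s+1}\perp\mu_t$ for $t>s+1$. Therefore
\[
\mu_0-\mu_1,\quad\mu_2-\mu_3,\quad\dots,\quad\mu_{2d}-\mu_{2d+1}
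\]
are $d+1$ nonzero orthogonal vectors in $X$, which is impossible.
\end{proof}

For a closed ball $O$, the set $E(O)=\{w\mid F(w)\cap O\ne\varnothing\}$ is closed.
Consider the balls with rational radii and centers in a countable dense set. Let
$E^\circ$ consist of those $w\in E$ that are Lebesgue density points of every
corresponding $E(O)$ that contains them. By the density theorem,
$E\smallsetminus E^\circ$ is null.

The projector $P_C$ is the gradient of the convex function
$\phi=\frac12\norm{\cdot}^2-\frac12\dist^2(\cdot,C)$. It is nonexpansive, so its
derivative $P_C'(w)$ exists almost everywhere. Where it exists, it is symmetric with
eigenvalues in $[0,1]$. We call $w$ \emph{regular} if $P_C'(w)$ exists and $P_C$ is
constant on a neighbourhood of $w$ in $w+\ker P_C'(w)$. Regularity depends only on
the set $C$.

\begin{proposition}\label{p:regular}
Let $w\in E^\circ$ and $y\in F(w)$, and suppose that $\Lambda=P_C'(w)$ exists.
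\begin{enumerate}
\item $\Lambda\bigl(\frac1n\sum_{k=1}^nz_k-y\bigr)\to0$ for every starting point. In
particular, $F(w)\subseteq y+\ker\Lambda$.
\item If $w$ is regular, then $w$ is settled.
\end{enumerate}
\end{proposition}

\begin{proof}
Put $\zeta_n=z_n-y$, $\bar\zeta_n=\frac1n\sum_{k=1}^n\zeta_k$ and $Q=\Id-\Lambda$.

(i): Fix $\xi\in X$. If $w$ is a density point of $E(O)$, then
$\dist(w+\xi/n,E(O))=o(1/n)$. Let the balls $O$ shrink to $y$ and use a diagonal
argument. This yields $\xi_n\to\xi$ and $y_n\to y$ with $y_n\in F(w_n)$, where
$w_n=w+\xi_n/n$.

For fixed $n$, put $e_k=x_k-T_{w_n}^ky_n$. By Lemma~\ref{l:fejer}(i), and since
$v(\cdot)$ has derivative $-Q$ at $w$,
\[
e_k=\zeta_k+(y-y_n)+k\bigl(v(w_n)-v(w)\bigr)=\zeta_k-\tfrac knQ\xi+o(1),
\]
uniformly for $0\le k\le n$. Nonexpansiveness of $T$ gives
$\norm{e_{k+1}+\xi_n/n}\le\norm{e_k}$, so
\[
\norm{e_{k+1}}^2-\norm{e_k}^2+\tfrac2n\scal{e_{k+1}}{\xi_n}\le0.
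\]
Sum over $\lfloor\sqrt n\rfloor\le k<n$. Because $(\norm{\zeta_k})$ converges, we get
\[
2\scal{\bar\zeta_n-Q\zeta_n}{\xi}\le\scal{Q\xi}{\xi}-\norm{Q\xi}^2+o(1)
\le\norm\xi^2+o(1).
\]
Replace $\xi$ by $\pm t\xi$, divide by $t$, and let $t\downarrow0$. This shows that
$\bar\zeta_n-Q\zeta_n\to0$.

Let $\Lambda e=\lambda e$ with $\lambda>0$, and put
$\alpha_n=\scal{\bar\zeta_n}{e}$. If $\lambda=1$, then $\alpha_n\to0$. Otherwise,
with $\kappa=\lambda/(1-\lambda)>0$,
\[
(n-1)(\alpha_n-\alpha_{n-1})=\scal{\zeta_n-\bar\zeta_n}{e}=\kappa\alpha_{n-1}+o(1).
\]
Let $\eta>0$. If $|\alpha_n|\ge\eta$ for a sufficiently large $n$, then
$|\alpha_k|\ge|\alpha_{k-1}|+\kappa\eta/(2k)$ for all $k>n$. This contradicts
boundedness. So $\alpha_n\to0$ in this case too, and $\Lambda\bar\zeta_n\to0$. For
the last assertion, start at a point of $F(w)$, so that $(z_n)$ is constant.

(ii): Let $e\in\ker\Lambda$. For large $n$ we have $P_C(w+e/n)=P_Cw$, so
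$e-nv\in N_C(P_Cw)$ and
\begin{equation}\label{e:ray}
y+e-nv\in F(w).
\end{equation}
Thus the points $y+e-nv$ eventually form an orbit of $T_w$, and
$\norm{\zeta_n-e}$ is eventually nonincreasing. Hence $\scal{\zeta_n}{e}$ converges
for each $e\in\ker\Lambda$. Together with (i), this shows that $\bar\zeta_n$
converges to some $\bar e\in\ker\Lambda$. Lemma~\ref{l:tauber} gives
$z_n\to y+\bar e$, and \eqref{e:ray} shows that $w$ is settled.
\end{proof}

To find regular points we study the fibres
\[
\Phi(w)=P_C^{-1}(P_Cw)=P_Cw+N_C(P_Cw).
\]
They are closed and convex, and $\Phi(w)\subseteq w+\ker P_C'(w)$ whenever the
derivative exists. The next lemma is a nonsmooth form of the classical ruling
property of degenerate gradient maps \cite{HN}.

\begin{lemma}\label{l:rank}
Let $\Omega$ be an open ball on which $\rank P_C'\le r$ almost everywhere. If
$w\in\Omega$ and $\dim\Phi(w)\le d-r$, then $\dim\Phi(w)=d-r$ and
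$\Omega\cap\Phi(w)=\Omega\cap\aff\Phi(w)$.
\end{lemma}

\begin{proof}
Suppose that $\dim\Phi(w)<d-r$, or that $\dim\Phi(w)=d-r$ and $w$ is a relative
boundary point of $\Phi(w)$. Put $L=\aff\Phi(w)-w$. There are a subspace $S$ of
dimension $r+1$ and a unit vector $e\in S$ such that
\[
(\Phi(w)-w)\cap S\subseteq\RR_+e.
\]
In the first case, take $S\subseteq L^\perp$. In the second, take
$S=L^\perp\oplus\RR e$, where $e\in L$ is an inward supporting normal at $w$.

Choose $\rho>0$ with $\ball(w;2\rho)\subseteq\Omega$, and let $\Sigma$ be the sphere
of radius $\rho$ about $0$ in $S$. The function
$\psi(s)=\phi(w+s)-\phi(w)-\scal{P_Cw}{s}$ is nonnegative and vanishes only on
$\Phi(w)-w$. It is thus positive on the compact set
$\{s\in\Sigma\mid\scal es\le0\}$. So $\psi+\eta\scal e\cdot>0$ on $\Sigma$ for some
small $\eta>0$.

Consequently, for all $(w',\xi)\in X\times S$ near $(w,P_SP_Cw-\eta e)$, the function
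$s\mapsto\phi(w'+s)-\scal\xi s$ is larger on $\Sigma$ than at $0$. Its restriction to
$S$ has a critical point inside $\Sigma$. For $w'$ near $w$, the Lipschitz map
$s\mapsto P_SP_C(w'+s)$ therefore sends $S\cap\ball(0;\rho)$ onto a set with nonempty
interior in $S$. By Fubini's theorem, we can choose such a $w'$ for which the
Jacobian of this map vanishes almost everywhere. This contradicts the area formula
\cite{EG}.

Hence $\dim\Phi(w)=d-r$ and $w$ is a relative interior point of $\Phi(w)$. The same
holds at every point of $\Omega\cap\Phi(w)$. So this set is open and closed in the
connected set $\Omega\cap\aff\Phi(w)$.
\end{proof}

\begin{theorem}[generic convergence of the centered iterates]\label{t:gov}
Let $X$ be finite-dimensional, and let $E_0$ be the set of $w\in E$ that are not
settled.
\begin{enumerate}
\item $E_0$ is meagre.
\item If $\cran(\Id-T)$ is semialgebraic, then $E_0$ is Lebesgue null. This applies
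when $A$ and $B$ are $3^*$ monotone and $\overline{D\cap R}$ is semialgebraic.
\item Let $w\in E\smallsetminus E_0$. For every starting point there are
$a,u\in X$ such that $J_Ax_n+nu\to a$, and $a-nu$ is a normal solution for all large
$n$. In particular, a bounded shadow sequence converges to a normal solution.
\end{enumerate}
\end{theorem}

\begin{proof}
(i): The set $E$ is the union of the closed sets $E_m=E(\ball(0;m))$, whose
boundaries are nowhere dense. It suffices to show that every nonempty open subset of
$E_m$ contains an open ball in which the settled points are residual.

Among the open balls in the given open set, choose one, $\Omega$, for which the
essential supremum $r$ of $\rank P_C'$ is least. Then the points
$w\in\Omega\cap E^\circ$ with $\rank P_C'(w)=r$ are dense in $\Omega$. By
Lemma~\ref{l:rank}, they are regular. By Proposition~\ref{p:regular}, they are
settled and belong to
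\[
\Gamma=\{w\in\Omega\mid\dim F(w)\le d-r\}.
\]
For each $i\ge1$, the set of $w$ for which $F(w)\cap\ball(0;i)$ contains a
$(d-r+1)$-dimensional disc of radius $1/i$ is closed. Hence $\Gamma$ is a dense
$G_\delta$ subset of $\Omega$.

Let $w\in\Gamma$ and $L(w)=\operatorname{span}N_C(P_Cw)$.
Lemmas~\ref{l:fejer}(i) and~\ref{l:rank} give, for any $y\in F(w)$,
\begin{equation}\label{e:gamma}
\dim L(w)=d-r,\qquad\aff F(w)=y+L(w),\qquad\Omega\cap(w+L(w))\subseteq\Phi(w).
\end{equation}
We claim that $\aff F(w)$ depends continuously on $w\in\Gamma$. Let $w_i\to w$ in
$\Gamma$, and choose $y_i\in F(w_i)\cap\ball(0;m)$. Every subsequence has a further
subsequence along which $y_i\to y\in F(w)$ and $L(w_i)$ converges to a subspace $L'$
of dimension $d-r$. By \eqref{e:gamma}, $P_C$ is constant on $\Omega\cap(w+L')$. So
$L'=L(w)$, which proves the claim.

For $w\in\Gamma$ and $e\in L(w)$, the last inclusion in \eqref{e:gamma} implies
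\eqref{e:ray} for large $n$. As before, $P_{L(w)}(z_n-y)$ converges. Since
$\norm{z_n-y}$ converges as well, the limit
\[
\chi_x(w)=\lim_n\dist\bigl(T_w^nx+nv(w),\aff F(w)\bigr)
\]
exists for every starting point $x$. Moreover, $w$ is settled if and only if
$\chi_x(w)=0$ for all $x$.

The function $\chi_x$ is a pointwise limit of continuous functions on the completely
metrizable space $\Gamma$. By Baire's theorem, its points of continuity are residual
in $\Gamma$. It vanishes on a dense set, and hence at each point of continuity.
Finally, $|\chi_x-\chi_{x'}|\le\norm{x-x'}$, so a countable dense set of starting
points suffices. Thus the settled points are residual in $\Gamma$, and so in
$\Omega$.

(ii): The map $P_C$ is semialgebraic. Near almost every $w$ it is therefore $C^1$
with constant rank. By the constant rank theorem, $\Phi(w)$ is a manifold of
dimension $\dim\ker P_C'(w)$ near such a point. Since
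$\Phi(w)\subseteq w+\ker P_C'(w)$, the point is regular. Apply
Proposition~\ref{p:regular}(ii). The last assertion follows from the formula
$C=\overline{D\cap R}$ \cite{BHM16,Moursi}.

(iii): On the convex set $F(w)$, the map $R_BR_A$ is a translation. So $R_A$ is
isometric there, and $J_A$ is affine there. Let $z=\lim z_n$. Then there are $a,u$
such that $J_A(z-nv)=a-nu\in J_A(F(w))$ for all large $n$. Finally,
$\norm{J_Ax_n-J_A(z-nv)}\le\norm{z_n-z}\to0$.
\end{proof}

Since $T=J_B$ when $A=0$, Theorem~\ref{t:gov} applies to every firmly nonexpansive
map on a Euclidean space.

We finish by showing that (ii) needs a hypothesis on the range, even for the problem
of deciding whether a point lies in a convex set. The construction makes the centered
iterates follow successive projections onto slowly rotating lines, a device familiar
from the theory of projection methods (cf.\ \cite{Hundal}).

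\begin{example}\label{ex:wild}
There is a compact convex set $C\subseteq\RR^3$ such that, for
$(A,B)=(N_C,N_{\{0\}})$, we have $\ran(\Id-T)=C$, $E=\RR^3$, and the following holds.
For every $\rho>1$, the points $w$ for which some sequence of centered iterates
diverges fill at least the fraction $(1-1/\rho)^3$ of the volume of $\ball(0;\rho)$.
\end{example}

\begin{proof}
For any nonempty compact convex $C$ we have $M=P_C$, so $P_Cw\in F(w)$ for every $w$.

\textsc{Step 1: The set.}
Let $n_0=1$. For $j\ge1$, put $\lambda_j=6^{-j}/(1+\log n_{j-1})$. Then choose an
integer $m_j\ge3$ so large that $n_j=3^jm_j$ satisfies
\begin{equation}\label{e:long}
\lambda_j\log(n_j/n_{j-1})\ge2^j.
\end{equation}
Put $\theta_j=\sum_{i=1}^j1/i$. Let $\Pi_j$ be the projector onto the plane spanned
by $(\cos\theta_j,\sin\theta_j,0)$ and $(0,0,1)$. Let $C_j$ be a solid regular
$m_j$-gon inscribed in the unit circle of that plane. Set
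\[
C=\sum_{j\ge1}\lambda_jC_j\subseteq\ball(0;1).
\]

\textsc{Step 2: The translations.}
For a standard Gaussian vector $\nu$, the direction of $\Pi_j\nu$ is within the angle
$2^{-j}/m_j$ of an outer edge normal of $C_j$ with probability $2^{-j}/\pi$. By the
Borel--Cantelli lemma, for almost every $\nu$ this happens for only finitely many
$j$. Also, for almost every $\nu$, we have $\nu_3\ne0$ and $\scal\nu\cdot$ has a
unique maximizer $c_j$ on each $C_j$.

Fix such a $\nu$; the constants in $O(\cdot)$ below depend only on $\nu$. Put
$c=\sum_j\lambda_jc_j$ and $w=c+\nu$. Then $P_Cw=c$ and $v(w)=-\nu$. Let $u(\theta)$
be the unit vector in the direction
\[
(\nu_3\cos\theta,\ \nu_3\sin\theta,\ -\nu_1\cos\theta-\nu_2\sin\theta),
\]
and let $f(\theta)=u(\theta)\times\nu/\norm\nu$. These two vectors form an
orthonormal basis of $\{\nu\}^\perp$. They are smooth in $\theta$, and
$f(\theta+\pi)=-f(\theta)$. Write $u_j=u(\theta_j)$, $f_j=f(\theta_j)$ and
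$\beta_j=1/\norm{\Pi_j\nu}$, so that $1/\norm\nu\le\beta_j\le1/|\nu_3|$. The
derivative of $\nu'\mapsto\Pi_j\nu'/\norm{\Pi_j\nu'}$ at $\nu$ is
$\beta_j\scal{u_j}{\cdot}u_j$.

\textsc{Step 3: The orbit.}
Let $k$ be large. Consider the orbit $(x_n)_{n\ge n_k}$ of $T_w$ with
$x_{n_k}=c+f_k+n_k\nu$, and put $\zeta_n=x_n-c-n\nu$. Up to reindexing and an
additive constant, these are its centered iterates. Since the points $c+n\nu$ also
form an orbit, $\norm{\zeta_n}\le1$.

We have $x_n-P_Cx_n=x_{n+1}-w=n\nu+\zeta_{n+1}$. Hence
$P_Cx_n=\sum_i\lambda_ic_{i,n}$, where $c_{i,n}$ maximizes
$\scal{\nu+\zeta_{n+1}/n}{\cdot}$ on $C_i$. Thus
\[
\zeta_n-\zeta_{n+1}=\sum_i\lambda_i(c_{i,n}-c_i).
\]
If $k$ is large enough, then $c_{i,n}=c_i$ whenever $n\ge\max\{n_i,n_k\}$. For large
$i$ this holds because the direction of $\Pi_i\nu$ is perturbed by only
$O(3^{-i}/m_i)$. For the finitely many remaining $i$, it holds because $n\ge n_k$.

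Every maximizer of $\scal{\nu'}{\cdot}$ on $C_i$ is within $\pi/m_i$ of
$\Pi_i\nu'/\norm{\Pi_i\nu'}$. So, for $n_k\le n<n_i$,
\[
c_{i,n}-c_i=\frac{\beta_i}{n}\scal{u_i}{\zeta_{n+1}}u_i
+O\Bigl(\frac1{m_i}+\frac1{n^2}\Bigr).
\]
For $j>k$ and $n_{j-1}\le n<n_j$, we keep the main term with $i=j$ and collect all
other terms in a remainder $r_n$:
\begin{equation}\label{e:stage}
\zeta_n=\zeta_{n+1}+\frac{\lambda_j\beta_j}{n}\scal{u_j}{\zeta_{n+1}}u_j+r_n.
\end{equation}
For each $i>k$, the main terms placed in the remainders have $n<n_{i-1}$, and the
error terms have $n<n_i=3^im_i$. Therefore
\[
\sum_{n\ge n_k}\norm{r_n}
=O\Bigl(\sum_{i>k}\lambda_i(1+\log n_{i-1}+3^i)\Bigr)=O(2^{-k}).
\]

By \eqref{e:stage}, $\zeta_{n+1}$ is obtained from $\zeta_n-r_n$ by dividing its
$u_j$-component by $1+\lambda_j\beta_j/n$. By \eqref{e:long}, the product of these
divisors over $n_{j-1}\le n<n_j$ is at least $2^j/\norm\nu$. Hence
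\[
\zeta_{n_j}=P_{\{u_j\}^\perp}\zeta_{n_{j-1}}+r_j',\qquad
\sum_{j>k}\norm{r_j'}=O(2^{-k}).
\]
Now $P_{\{u_j\}^\perp}f_{j-1}=\scal{f_{j-1}}{f_j}f_j=(1-O(j^{-2}))f_j$. Summing the
errors gives $\norm{\zeta_{n_j}-f_j}=O(1/k)$, uniformly for $j\ge k$. Choose $k$ so
that this is at most $\frac12$. Since $\theta_j\to\infty$ and
$\theta_j-\theta_{j-1}\to0$, both $f(0)$ and $-f(0)$ are cluster points of $(f_j)$.
So $(P_{\{\nu\}^\perp}\zeta_n)$ diverges, and hence so does $(\zeta_n)$.

\textsc{Step 4: The volume.}
Let $W$ be the set of $w$ for which some sequence of centered iterates diverges. It
is a Borel set, because by nonexpansiveness it suffices to test a countable dense set
of starting points. By Steps~2 and~3, the nonexpansive map $\Id-P_C$ sends
$W\cap\ball(0;\rho)$ onto a set that contains almost all of $\ball(0;\rho-1)$. A
nonexpansive map does not increase volume, and the conclusion follows.
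\end{proof}

\begin{remark}\label{r:needed}
The exceptional sets in Theorems~\ref{t:main} and~\ref{t:hyper} can be nonempty. Take
$\nu$, $w$ and $(x_n)$ from the preceding proof. Let $\tilde A=N_{\{\nu\}^\perp}$,
and let $\tilde B$ be the maximally monotone operator whose reflected resolvent is
the nonexpansive map $(2T_w-\Id)R_{\tilde A}$. Since $R_{\tilde A}^2=\Id$, the
Douglas--Rachford operator of $(\tilde A,\tilde B)$ is $T_w$. Its normal problem is
solvable and its shadow sequences are bounded. By Remark~\ref{r:normal}, there is an
exact solution for $(p,q)=(0,0)$. Nevertheless, the shadow sequence
$(P_{\{\nu\}^\perp}x_n)$ diverges.
\end{remark}

\end{document}
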